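\documentclass[11pt,a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,natbib,mdframed}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\sym}{\mathsf{sym}}
\newcommand{\cv}{\mathsf{cv}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\tower}{\mathrm{tower}}

\title{Local Stochastic Symmetrisation \\ by Forgetting Positional Encodings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to make a neural network equivariant while keeping it \emph{local}.
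Strides, checkerboard masks and node identifiers all supply a positional encoding, which breaks the symmetries of the domain.
Stochastic symmetrisation restores these symmetries in distribution, but needs a random group element shared by all sites.
We show that no shared randomness is needed when the encoding may be an arbitrary proper colouring.
On graphs of bounded degree, a randomised algorithm of bounded radius turns any proper colouring into a random one whose law is \emph{exactly independent} of the colouring it was given.
This yields a symmetrisation procedure that preserves locality and hard constraints, which no intrinsically equivariant architecture can do.
It also yields a stationary proper colouring of $\Z$ that is a block factor of i.i.d.\ noise with stride two, and finitely dependent colourings with optimal tower-function coding tails.
Finally, we show that intrinsically equivariant networks of radius $R$ approximate every stochastically equivariant local network on $\Z^d$ with error $O(R^{-2})$, and that this rate is sharp for $d\ge2$.
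\end{abstract}

\tableofcontents

\section{Introduction}

Many stochastic neural networks act on a grid or a graph, and are \emph{local}: each site receives its own independent noise, and each output depends only on the inputs and noise nearby.
Locality is what allows a model to run in constant parallel time on domains of any size.
Often the domain also has a group $G$ of symmetries.
Writing $k(dy|x)$ for the law of the output given the input $x$, we would then like
\begin{equation}\label{eq:stochastic}
  k(dy|g\cdot x)=g\cdot k(dy|x)
\end{equation}
for all $g\in G$ and all $x$.
These two goals are in tension.
To divide an image into patches, or to decide which of two neighbouring sites is updated first, a network must break the symmetry between nearby sites.
It usually does so with a \emph{positional encoding}, such as coordinates modulo a stride or a colouring of the nodes \citep{dasoulas2020,loukas2020}.
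The encoding then shows in the output \citep{karras2021}, and \eqref{eq:stochastic} fails.

\paragraph{Intrinsic and stochastic equivariance}

The standard way to ensure \eqref{eq:stochastic} is to compute the output as $f(x,U)$, where the noise $U$ has an invariant law and
\begin{equation}\label{eq:intrinsic}
  f(g\cdot x,\,g\cdot u)=g\cdot f(x,u).
\end{equation}
We call such a network \emph{intrinsically} equivariant.
Message passing with random node features is an example \citep{abboud2021}.
\citet{cornish2024} argues that the weaker condition \eqref{eq:stochastic}, called \emph{stochastic} equivariance, is the natural one, and that it leaves more freedom in the choice of architecture.
For compact groups and unrestricted $f$ the two notions describe the same kernels, since a Haar-distributed group element can be included in the noise (compare \citealp{bloem2020}).
It is known that they can differ once a causal structure is prescribed, as \citet{william2025} showed for a network of three parties.
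We ask what the weaker notion makes possible for local networks, where the radius may be any constant.

\paragraph{Symmetrisation and locality}

\citet{cornish2024} gives a general procedure that turns a network equivariant to a subgroup $H$ into one equivariant to $G$.
It extends the methods of \citet{murphy2019} and \citet{kim2023}, and has since been applied to diffusion models \citep{zhang2024}.
The procedure first draws a coset in $G/H$ from an equivariant \emph{base case}, and then runs the network in the corresponding frame.
For a strided network, this means shifting the whole grid by one random offset.
Every site must be told the offset, so the result is not local.
Moreover, the grid remains just as visible in each individual sample.

One might instead let each site draw its own identifier at random.
But if identifiers come from a finite set, then neighbours sometimes collide, and no intrinsically equivariant computation of bounded radius can remove all collisions \citep[Proposition 2]{holroyd2016}.
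Any guarantee that relied on a valid encoding is therefore lost.
So each of locality, equivariance and exact correctness can be given up to obtain the other two.

\paragraph{Forgetting a colouring}

Our main result is that all three can be had at once.
Theorem \ref{thm:main} gives a randomised local algorithm $\gamma$ that, on any graph of bounded degree, maps proper colourings to proper colourings and satisfies
\[
  \gamma(\,\cdot\,|\theta)=\gamma(\,\cdot\,|\theta')\qquad\text{for all proper $m$-colourings $\theta,\theta'$.}
\]
Its radius depends only on $m$ and the degree.
The algorithm cannot work without its input.
Nevertheless, an observer who sees the entire output, even on an infinite graph, learns nothing about what that input was.
Equivalently, there is a Markov chain on proper colourings whose transitions are local and which mixes exactly in one step.

Using $\gamma$ as a base case, every local network that accepts a colouring as its positional encoding becomes exactly equivariant.
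It stays local, and keeps every guarantee that it had for all encodings (Theorem \ref{thm:sym}).
This is impossible under \eqref{eq:intrinsic}, and also impossible with a bounded number of random bits per site (Proposition \ref{prop:limits}).

\paragraph{Finitely dependent colourings}

The output of $\gamma$ is necessarily a \emph{finitely dependent} colouring, meaning that sets of sites beyond a fixed distance are coloured independently.
Schramm conjectured that no stationary colouring of $\Z$ has this property.
\citet{holroyd2016} disproved this, and their colouring is an ingredient of our proof.
Existence was later extended to all graphs of bounded degree \citep{timar2024,akbari2025} and to other constraints \citep{chandgotia2026}.

These results describe laws, and the known ways to sample them exactly use unbounded radius \citep{holroyd2017,spinka2020}.
The best tail bound on that radius that we know of is exponential \citep{hhl2020}.
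Recently \citet{flin2026} used a finitely dependent colouring to design a quantum algorithm for anonymous cycles, which errs with small probability.
To our knowledge, Theorem \ref{thm:main} gives the first invariant colouring that can be sampled exactly in bounded radius, with any positional information whatever.
On $\Z$, knowing the parity of each site is enough.
With no positional information at all, it improves the exponential tail to a tower function, which is optimal (Example \ref{ex:tower}).

\paragraph{The cost of intrinsic equivariance}

For colourings, the error that an intrinsic network must make is positive but extremely small.
We therefore also determine how large the gap between \eqref{eq:stochastic} and \eqref{eq:intrinsic} can be.
On $\Z^d$, with any compact group acting on the features, intrinsic networks of radius $R$ match the marginals of any stochastically equivariant local network on a fixed window up to $O(R^{-2})$.
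A one-layer network with rotational symmetry shows that this rate is sharp (Theorem \ref{thm:gap}).

\paragraph{Outline}

Section \ref{sec:background} defines local networks and states the earlier results that we use.
Section \ref{sec:procedures} states the main theorem and derives the symmetrisation procedure.
Section \ref{sec:construction} describes the algorithm $\gamma$, and Section \ref{sec:examples} gives examples.
Section \ref{sec:gap} compares the two notions of equivariance quantitatively.
The longer proofs are in the Appendix.

\section{Background on local networks}\label{sec:background}

\subsection{Local kernels}

Throughout, $\Gamma=(V,E)$ is a finite or countable simple graph of bounded degree, and $B(v,R)$ is the ball of radius $R$ around $v$.
Feature spaces $X$ and $Y$ are standard Borel.
We write $[m]=\{1,\dots,m\}$, and $\log^*$ for the iterated logarithm.

\begin{definition}
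A Markov kernel $k:X^V\to Y^V$ is \emph{local} of radius $R$ if there are measurable functions $f_v$ such that, for every $x$,
\[
  \Big(f_v\big((x_u,U_u)_{u\in B(v,R)}\big)\Big)_{v\in V}\sim k(dy|x),
\]
where the $U_u$ are independent and uniform on $[0,1]$.
\end{definition}

One uniform variable can be split into countably many, and can be used to sample from any kernel between standard Borel spaces.
We will therefore freely let a site ``draw'' further random variables.
Local kernels are closed under sequential and parallel composition, and include copying, swapping and discarding, so they form a Markov category.

A random field is \emph{$t$-dependent} if its restrictions to any two sets at distance greater than $t$ are independent, and \emph{finitely dependent} if this holds for some $t$.
For each fixed input, the output of a local kernel of radius $R$ is $2R$-dependent.

\subsection{Local algorithms}

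The functions $f_v$ above may vary from site to site.
We also need the case where they do not.

\begin{definition}
A \emph{local algorithm} of radius $R$ is a single measurable rule that computes the output at $v$ from the isomorphism class of the rooted ball $B(v,R)$, labelled by the inputs and the noise.
It is \emph{deterministic} if it ignores the noise.
\end{definition}

A local algorithm defines a local kernel on every graph, and satisfies \eqref{eq:intrinsic} for every automorphism.
It may be thought of as a message passing network with random node features and unrestricted update functions.

\subsection{Colourings}

An \emph{$m$-colouring} is a map $\theta:V\to[m]$ that gives adjacent vertices different values.
All colourings in this paper are proper in this sense, and have finitely many colours unless we say otherwise.
We use two earlier results.

\begin{theorem}[{\citealp[Theorem 1, equation (8), Propositions 2 and 3]{holroyd2016}}]\label{thm:HL}
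\leavevmode
\begin{enumerate}
\item[(a)] There is a stationary $1$-dependent $4$-colouring $Z$ of $\Z$ under which the probability $p(w)$ of each word $w$ of length $n$ is an integer multiple of $1/(2^n(n+1)!)$.
\item[(b)] No colouring of $\Z$ is a \emph{block factor}, that is, of the form $f(U_{i-R},\dots,U_{i+R})$ with the $U_i$ i.i.d.
\item[(c)] (Schramm) No finitely dependent colouring of $\Z$ is a function of a stationary Markov chain with finitely many states.
\end{enumerate}
\end{theorem}

\begin{theorem}[\citealp{linial1992}]\label{thm:linial}
On graphs of maximum degree at most $\Delta$, a deterministic local algorithm of radius $O(\Delta^2+\log^*m)$ turns every $m$-colouring into a $(\Delta+1)$-colouring.
Any deterministic local algorithm that $3$-colours all $m$-cycles labelled bijectively by $[m]$ has radius $\Omega(\log^*m)$.
\end{theorem}

\section{Local symmetrisation procedures}\label{sec:procedures}

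\subsection{Positional encodings}

Fix $r\ge1$.
Let $\Gamma^r$ be the graph that joins distinct vertices of $\Gamma$ at distance at most $r$, let $D$ be its maximum degree, and fix $m\ge D+1$.
Let $G$ be a group acting on $\Gamma$ by automorphisms.
It may act on the feature spaces $X$ and $Y$ as well.

\begin{definition}
A \emph{positional encoding} is an $m$-colouring of $\Gamma^r$.
We write $\Theta$ for the set of these.
A \emph{positional network} is a local kernel $k:(X\times[m])^V\to Y^V$ such that
\[
  k(dy|g\cdot x,\,g\cdot\theta)=g\cdot k(dy|x,\theta)
\]
for all $g\in G$, $x\in X^V$ and $\theta\in\Theta$.
\end{definition}

An encoding gives each site an identifier that is unique within distance $r$.
In use, one encoding $\theta$ is fixed in advance.
The resulting model $k(dy|x,\theta)$ is then in general equivariant only to the stabiliser $H$ of $\theta$.

\begin{example}\label{ex:stride}
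Let $G=\Z^d$ act on the grid by translation, and let $\theta(v)=v\bmod s$ for a stride $s>r$, where $m\ge s^d$.
Then $H=(s\Z)^d$, and the orbit of $\theta$ is a copy of $G/H$ inside $\Theta$.
With the uniform base case, the procedure of \citet{cornish2024} replaces $\theta$ by a uniformly random point of this orbit.
The value of that point at one site determines its value everywhere, so its law is not finitely dependent, and hence not local.

This also shows that some hypothesis on the network is needed.
Consider a network that only accepts periodic encodings, and outputs its encoding.
Its output always lies in the orbit of $\theta$, and no invariant local law has this property.
\end{example}

\subsection{A local base case}

The orbit in Example \ref{ex:stride} carries no invariant local law.
Our main theorem implies that the larger space $\Theta$ always does.

\begin{theorem}\label{thm:main}
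For all $\Delta\ge1$ and $m\ge2$, there is a local algorithm $\gamma$ of radius $O(\Delta^2+\log^*m)$ with the following property.
For every graph $\Gamma$ of maximum degree at most $\Delta$, there is a probability measure $\nu_\Gamma$ on the $(\Delta+1)$-colourings of $\Gamma$ such that
\[
  \gamma(\,\cdot\,|\theta)=\nu_\Gamma\qquad\text{for every $m$-colouring $\theta$ of $\Gamma$.}
\]
The measure $\nu_\Gamma$ does not depend on $m$, is invariant under all automorphisms of $\Gamma$, and is $O(\Delta^2)$-dependent.
\end{theorem}

\begin{proof}
The construction is described in Section \ref{sec:construction}, and the proof is completed in Section \ref{sec:proof-main} of the Appendix.
\end{proof}

\subsection{The resulting procedure}

Apply Theorem \ref{thm:main} to $\Gamma^r$, with $\Delta=D$.
Since $D+1\le m$, the algorithm $\gamma$ maps $\Theta$ to itself.
For a positional network $k$, we define
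\[
  \sym(k)(dy|x,\theta)\coloneqq\int k(dy|x,\theta')\,\gamma(d\theta'|\theta).
\]
This is the precomposition step of \citet{cornish2024}, with $G/H$ enlarged to $\Theta$.

\begin{theorem}\label{thm:sym}
Let $k$ be a positional network of radius $R$, and fix any $\theta\in\Theta$.
Then the kernel $x\mapsto\sym(k)(dy|x,\theta)$ has the following properties.
\begin{enumerate}
\item[(a)] It is local, of radius $R+O(r(D^2+\log^*m))$.
\item[(b)] It does not depend on $\theta$, and is $G$-equivariant in the sense of \eqref{eq:stochastic}.
\item[(c)] For every $x$ and every measurable $B\subseteq Y^V$,
\[
  \inf_{\theta'\in\Theta}k(B|x,\theta')\le\sym(k)(B|x,\theta)\le\sup_{\theta'\in\Theta}k(B|x,\theta').
\]
In particular, it almost surely satisfies every constraint that $k$ satisfies for all encodings.
\item[(d)] If $k(dy|x,\theta')$ does not depend on $\theta'\in\Theta$, then it equals $k(dy|x,\theta)$.
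\end{enumerate}
\end{theorem}

\begin{proof}
Radii add under composition, and one step in $\Gamma^r$ is at most $r$ steps in $\Gamma$.
This gives (a).
With $\nu\coloneqq\nu_{\Gamma^r}$, the kernel equals $\int k(dy|x,\theta')\,\nu(d\theta')$.
This gives (c), (d), and the independence from $\theta$.
Finally, $G$ acts on $\Gamma^r$ by automorphisms and so preserves $\nu$.
Hence
\[
  \int k(dy|g\cdot x,\theta')\,\nu(d\theta')
  =\int k(dy|g\cdot x,\,g\cdot\theta')\,\nu(d\theta')
  =g\cdot\int k(dy|x,\theta')\,\nu(d\theta').\qedhere
\]
\end{proof}

\begin{remark}
The model $k(dy|x,\theta)$ is $G$-equivariant exactly when $k$ is constant over the orbit of $\theta$.
So (d) is the \emph{stability} property of \citet{cornish2024}, again with this orbit enlarged to $\Theta$.
\end{remark}

\subsection{Limitations}

Three features of Theorem \ref{thm:main} cannot be improved, even for paths and cycles.

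\begin{proposition}\label{prop:limits}
Let $\Delta=2$, and let $\gamma$ be any local algorithm whose output satisfies the conclusion of Theorem \ref{thm:main}.
\begin{enumerate}
\item[(a)] No intrinsically translation-equivariant network of finite radius with i.i.d.\ noise has output law $\nu_\Z$.
\item[(b)] $\gamma$ cannot be implemented with noise variables that take finitely many values.
\item[(c)] $\gamma$ has radius $\Omega(\log^*m)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (a) is Theorem \ref{thm:HL}(b).
For (b), suppose otherwise, and run $\gamma$ on a uniformly random $2$-colouring $\theta$ of $\Z$.
The output has law $\nu_\Z$.
It is a function of $(\theta_i,U_{i-R},\dots,U_{i+R})$, which is a stationary Markov chain with finitely many states.
This contradicts Theorem \ref{thm:HL}(c).
For (c), attach one noise variable to each label in $[m]$.
There are finitely many bijectively labelled $m$-cycles, so almost surely $\gamma$ succeeds on all of them.
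Fixing such noise gives a deterministic algorithm, to which Theorem \ref{thm:linial} applies.
\end{proof}

\section{Constructing the base case}\label{sec:construction}

A graph of bounded degree can be split locally into directed paths, so the main work is on $\Z$.
There, a colouring can be converted locally into a maximal independent set.
We therefore assume that we are given sites
\[
  \dots<h_{-1}<h_0<h_1<\dots\qquad\text{with}\qquad h_j-h_{j-1}\in\{2,3\},
\]
which we call \emph{hubs}.
The task is to sample a colouring whose law does not depend on where the hubs are.

\subsection{Motivating idea}

Independent noise already gives a colouring of $\Z$ by unbounded integers, with very light tails.
Truncating these integers causes trouble only along rare \emph{runs}, on which they are large and monotone.
We can colour the runs using the process $Z$ of Theorem \ref{thm:HL}.
This defines a stationary law, but does not yet give a local sampler, because the sites of a long run would have to agree on one sample of $Z$.

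We therefore reverse the order of the steps.
Each hub first guesses a long piece of $Z$, and neighbouring hubs test whether their guesses agree.
The hubs draw their noise only afterwards, in such a way that a run passes from one hub to the next only if the test succeeded.
Agreement is unlikely, but runs are far less likely, so this can be done without changing the law of the noise.
The idea of guessing first, and discarding wrong guesses, comes from local models for the detection loophole in Bell experiments \citep{pearle1970,gisin1999}.

One difficulty remains.
A failed test also carries information about the guesses, and this might reveal the hubs.
However, conditioning on failure is a signed combination of conditioning on success and not conditioning at all.
Since $Z$ is $1$-dependent, these two have the same effect on the letters that are actually output.

\subsection{The target law}\label{sec:target}

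We use the colour reduction map of \citet{cole1986}.
For distinct $u,u'\in\{0,1\}^{\{0,1,2,\dots\}}$, let $\ell$ be the first index at which they differ, and put
\[
  \cv(u,u')\coloneqq2\ell+u_\ell.
\]
We apply $\cv$ to nonnegative integers through their binary digits, least significant first.
If $u\ne u'$ and $u'\ne u''$, then $\cv(u,u')\ne\cv(u',u'')$, since equality would give the same index $\ell$ and $u_\ell=u'_\ell$.
So we may define
\[
  c(u,u',u'')\coloneqq\cv\big(\cv(u,u'),\cv(u',u'')\big).
\]
A \emph{uniform} sequence will mean a sequence of independent fair bits.
For $n\ge1$, put
\[
  \delta_n\coloneqq\frac1{2^{6n+1}(6n+2)!},\qquad\tau_n\coloneqq2^{-n}\delta_n^2.
\]
By Theorem \ref{thm:HL}(a), every word $w$ of length at most $6n+1$ with $p(w)>0$ has $p(w)\ge\delta_n$.

\begin{lemma}\label{lem:tail}
There is an absolute constant $N\ge2$ such that, for all sequences $u,u''$ and for $U$ uniform,
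\[
  \Prob\big(c(u,U,u'')\ge n\big)\le\tau_n\qquad\text{for all $n\ge N$.}
\]
\end{lemma}

\begin{proof}
Let $n\ge2$ and $s\coloneqq\lfloor n/2\rfloor$.
Suppose that $U$ differs from each of $u$ and $u''$ within its first $2^{s-1}$ digits.
Then $\cv(u,U)$ and $\cv(U,u'')$ are distinct integers below $2^s$, and so $c(u,U,u'')\le2s-1<n$.
The probability in question is therefore at most $2\cdot2^{-2^{s-1}}$.
This is below $\tau_n$ for all large $n$, because $\log(1/\tau_n)=O(n\log n)$.
\end{proof}

Now let $(U_i)_{i\in\Z}$ be independent uniform sequences, and put $c_i\coloneqq c(U_{i-1},U_i,U_{i+1})$.
Almost surely these are all defined, and $c_i\ne c_{i+1}$ for every $i$.
Define
\begin{equation}\label{eq:runs}
  A^+\coloneqq\{i:N\le c_i<c_{i+1}\},\qquad A^-\coloneqq\{i:c_i>c_{i+1}\ge N\}.
\end{equation}
Let $Z^+$ and $Z^-$ be copies of $Z$, independent of each other and of $U$.
We write $\mu$ for the law of
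\begin{equation}\label{eq:target}
  Y_i\coloneqq\begin{cases}(+,Z^+_i)&\text{if $i\in A^+$,}\\(-,Z^-_i)&\text{if $i\in A^-$,}\\\min(c_i,N)&\text{otherwise.}\end{cases}
\end{equation}
This law is stationary, and its definition does not involve the hubs.
It is a colouring with $N+9$ colours.
Indeed, neighbours in different cases of \eqref{eq:target} get different colours, and $Z^\pm$ are colourings.
If both $i$ and $i+1$ are in the third case, then $c_i$ and $c_{i+1}$ are distinct and one of them is below $N$, so their truncations differ.

\subsection{End-to-end procedure}\label{sec:sampler}

All draws below use fresh independent randomness, and all intervals are intervals of integers.

\begin{mdframed}
\begin{enumerate}
\item \emph{Noise away from hubs.}
Each site $i$ that is not a hub draws a uniform sequence $U_i$.

\item \emph{Guess.}
Hub $j$ draws a \emph{level} $\lambda_j\ge1$ with $\Prob(\lambda_j=n)=2^{-n}$.
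It then draws two independent words $w_j^+$ and $w_j^-$ with law $p$, indexed by
\[
  I_j\coloneqq[h_j-3\lambda_j,\;h_j+3\lambda_j].
\]

\item \emph{Test.}
Hub $j$ computes
\[
  \rho_j^+\coloneqq\begin{cases}\ind\{w_j^+\text{ extends }w_{j-1}^+\}\,/\,p(w_{j-1}^+)&\text{if $\lambda_{j-1}<\lambda_j$,}\\1&\text{otherwise.}\end{cases}
\]
It computes $\rho_j^-$ in the same way from the words $w^-$, with $j+1$ in place of $j-1$.
It draws bits $M_j^\pm$ that equal $1$ with probability $\delta_{\lambda_j}\rho_j^\pm$, and sets $T_j\coloneqq\lambda_jM_j^+M_j^-$.

\item \emph{Noise at hubs.}
With $U_{h_j-1}$ and $U_{h_j+1}$ held fixed, let $\eta_n$ be the probability that a uniform $U_{h_j}$ would give $c_{h_j}=n$.
If $T_j=n\ge N$, then with probability $\eta_n/\tau_n$, hub $j$ draws $U_{h_j}$ uniformly conditioned on $c_{h_j}=n$.
In all other cases, it draws $U_{h_j}$ uniformly conditioned on $c_{h_j}<N$.

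\item \emph{Output.}
Define $A^\pm$ from $U$ by \eqref{eq:runs}.
A site $i\notin A^+\cup A^-$ outputs $\min(c_i,N)$.
A site $i\in A^\pm$ with $h_{j-1}\le i<h_j$ outputs $(\pm,w_{j-1}^\pm(i))$ if $[h_{j-1},i]\subseteq A^\pm$, and $(\pm,w_j^\pm(i))$ otherwise.
\end{enumerate}
\end{mdframed}

We check that these steps make sense.
Consecutive hubs are at most $3$ apart, so $\lambda_{j\mp1}<\lambda_j$ implies $I_{j\mp1}\subseteq I_j$.
The word of the lower hub then has probability at least $\delta_{\lambda_j}$, which gives $\delta_{\lambda_j}\rho_j^\pm\le1$.
No two hubs are adjacent, so the sequences held fixed in Step 4 were drawn in Step 1.
By Lemma \ref{lem:tail}, we have $\eta_n\le\tau_n$ for $n\ge N$, and the event $c_{h_j}<N$ has positive probability.
In Step 5, both $I_{j-1}$ and $I_j$ contain $i$.

The output at $i\in[h_{j-1},h_j)$ depends only on draws made in $[h_{j-2},h_{j+1}]$, so the procedure has radius $6$.
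It uses the orientation of $\Z$ and the relative positions of nearby hubs, but no absolute coordinates.

\begin{theorem}\label{thm:line}
For every choice of hubs, the output of this procedure has law $\mu$.
\end{theorem}

\begin{proof}
See Section \ref{sec:proof-line} of the Appendix.
\end{proof}

\section{Examples}\label{sec:examples}

\begin{example}
Take $\Gamma=\Z^d$ with its nearest-neighbour edges, and let $\theta$ be the checkerboard $2$-colouring.
By Theorem \ref{thm:main}, a local network that uses one rule on black sites and another on white sites can sample a $(2d+1)$-colouring whose law is invariant under every isometry of the lattice.
For $d=1$, there are functions $f_0,f_1$ and i.i.d.\ variables $U_i$ such that
\[
  Y_i=f_{i\bmod2}(U_{i-R},\dots,U_{i+R})
\]
is a stationary $3$-colouring.
By Theorem \ref{thm:HL}(b), this is impossible with $f_0=f_1$.
\end{example}

\begin{example}\label{ex:patches}
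Given an encoding, go through its colours in order, and declare a site to be a \emph{centre} if no centre has yet been chosen within distance $r$.
Assign each site to a nearest centre, breaking ties at random.
Every resulting patch contains the ball of radius $\lfloor r/2\rfloor$ around its centre, and lies within the ball of radius $r$.
Pooling or attention within these patches is a positional network.
By Theorem \ref{thm:sym}, it can be made exactly equivariant while remaining local, with the same bounds on every patch.
\end{example}

\begin{example}
Let $\pi$ be a Markov random field with positive density on a finite graph, invariant under $G$.
A Gibbs sweep that updates the colour classes of $\theta$ in turn is a positional network, and preserves $\pi$ for every $\theta$.
Its symmetrisation is a mixture of such sweeps.
It therefore preserves $\pi$, updates every site exactly once, is exactly equivariant, and has radius independent of the size of the graph.
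\end{example}

\begin{example}
On graphs of bounded degree with $n$ vertices, every locally checkable problem that is solvable in $O(\log^*n)$ rounds can be solved by first colouring some $\Gamma^r$ with boundedly many colours, and then applying a rule of constant radius \citep{chang2019}.
Maximal independent set is an instance.
\citet{akbari2025} showed that such problems have finitely dependent solutions.
Applying Theorem \ref{thm:main} to the vertex identifiers, with $m$ polynomial in $n$, shows that such a solution can be sampled exactly in $O(\log^*n)$ rounds.
The algorithm never fails, and its output is independent of the identifiers.
\end{example}

\begin{example}\label{ex:tower}
Suppose that no encoding is available, and let the radius be random instead.
A random field on $\Z^d$ is a \emph{finitary factor} if it is a translation-equivariant function of i.i.d.\ noise, and its value at the origin is determined by the noise within an almost surely finite \emph{coding radius} $R$.
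Let $q\coloneqq2d+1$.
By Theorem 1 of \citet{hsw2017}, there are constants $a,b>0$ such that some finitary $q$-colouring has $\Prob(R>n)\le1/\tower(an)$, while every finitary $q$-colouring has $\Prob(R>n)\ge1/\tower(bn)$.
Here $\tower$ denotes iterated exponentiation.

Apply $\gamma$, of radius $R_0$ say, to the first of these colourings using independent noise.
The result has the finitely dependent law $\nu_{\Z^d}$.
Its coding radius exceeds $n+R_0$ with probability at most $|B(0,R_0)|/\tower(an)$.
So finitely dependent colourings attain the optimal tower-function tail.
\end{example}

On the line, our procedure achieves everything that finite dependence allows.
A \emph{shift of finite type} is the set of sequences over a finite alphabet whose subwords of some fixed length $\ell$ all belong to a given list.

\begin{proposition}
A shift of finite type on $\Z$ supports a stationary local law if and only if it supports a stationary finitely dependent law.
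\end{proposition}

\begin{proof}
Local laws are finitely dependent.
Conversely, take a stationary $t$-dependent law on the shift, and a word $w$ of length $\ell$ with positive probability.
Put $r\coloneqq\ell+t$.
For each $n\in[r+1,2r+1]$, independence gives a word $w_n$ of length $n+\ell$ and positive probability that begins and ends with $w$.
The centres of Example \ref{ex:patches} have gaps in this range.
Starting at each centre, write the first $n$ letters of $w_n$, where $n$ is the gap to the next centre.
Every subword of length $\ell$ then lies within some $w_n$.
This is a positional network for $G=\Z$, so Theorem \ref{thm:sym} applies.
\end{proof}

\section{Comparison with intrinsic equivariance}\label{sec:gap}

We now measure how much is lost by insisting on \eqref{eq:intrinsic}.
In this section $V=\Z^d$ with the $\ell^\infty$ distance.
Let $K$ be a compact metrisable group acting measurably on $X$ and $Y$.
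The group $G\coloneqq\Z^d\times K$ acts on fields by translating them and transforming each feature.

\begin{definition}
An \emph{intrinsic network} of radius $R$ consists of a standard Borel $K$-space $\Omega$ with an invariant probability measure, and a measurable $K$-equivariant function $f:(X\times\Omega)^{B(0,R)}\to Y$.
Its output at $v$ is $f((x_{v+u},U_{v+u})_{u\in B(0,R)})$, where the $U_u$ are i.i.d.\ in $\Omega$.
\end{definition}

This covers equivariant convolutional networks of any width with i.i.d.\ noise, and compositions of these such as diffusion samplers.
For kernels $k,k':X^V\to Y^V$, let $\err_w(k,k')$ be the supremum over inputs of the total variation distance between their marginals on $B(0,w)$.

\begin{theorem}\label{thm:gap}
\leavevmode
\begin{enumerate}
\item[(a)] Let $k$ be a local kernel of radius $t$ that satisfies \eqref{eq:stochastic}.
For every integer $L\ge1$, there is an intrinsic network $k'$ of radius $3L+6t$ such that, for all $w\ge0$,
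\[
  \err_w(k,k')\le\left(\frac{2d(w+2t)}{L}\right)^2.
\]
\item[(b)] Let $d\ge2$ and $K=\SO(3)$.
There is a local kernel $k$ of radius $1$ that satisfies \eqref{eq:stochastic}, such that every intrinsic network $k'$ of radius $R$ has
\[
  \err_1(k,k')\ge\frac1{(2R+3)^2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
See Section \ref{sec:proof-gap} of the Appendix.
\end{proof}

The kernel in (b) has no input, and is easy to describe.
Let $S^3$ be the unit quaternions, and $\pi:S^3\to\SO(3)$ the double cover.
Each site draws $q_v\in S^3$ uniformly, and outputs
\begin{equation}\label{eq:spinor}
  (g_v,a_v,b_v)\coloneqq\big(\pi(q_v),\;q_v^{-1}q_{v+e_1},\;q_v^{-1}q_{v+e_2}\big).
\end{equation}
Rotations act on $g_v$ by left multiplication, and fix $a_v$ and $b_v$.
Multiplying every $q_v$ on the left by one quaternion preserves the law of the noise and rotates the output, so \eqref{eq:stochastic} holds.
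But this is an action of $S^3$ on the noise, and it does not descend to $\SO(3)$.

\begin{remark}
The proof of (b) uses twisted boundary conditions in the manner of \citet{thooft1979}.
The phenomenon is a classical analogue of symmetry-protected phases, which are symmetric quantum states prepared by shallow circuits but not by symmetric ones \citep{chen2013}.
The proof of (a) applies the procedure of \citet{cornish2024} separately to each piece of a random partition.
That partition comes from min-hashing \citep{broder1997}, and we bound the chance that three pieces meet much as \citet{miller2015} do.
\end{remark}

\appendix

\section{Proofs: Constructing the base case}

Fix the hubs.
In this section all random variables are those of the procedure in Section \ref{sec:sampler}.
We state the lemmas for the sign $+$, and note the changes needed for $-$.

\subsection{Conditioning on successful tests}

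Condition on the levels $\lambda=(\lambda_j)$.
Let $P$ be the conditional law of the words $(w_j^+)$, which is a product measure.
For a finite set $S\subseteq\Z$, define the measure
\[
  Q_S\coloneqq\Big(\prod_{j\in S}\rho_j^+\Big)\,P.
\]
Say that hubs $j-1$ and $j$ are \emph{linked} by $S$ if $j\in S$ and $\lambda_{j-1}<\lambda_j$.
The links divide the hubs into finite groups of consecutive hubs, which we call \emph{$S$-chains}.
A hub with no links is a chain by itself.

\begin{lemma}\label{lem:tilt}
$Q_S$ is a probability measure.
Under it, the words of different $S$-chains are independent.
Within each $S$-chain, the word of the hub of highest level has law $p$, and the other words are restrictions of it.
\end{lemma}

\begin{proof}
If $j\in S$ creates no link, then $\rho_j^+=1$.
The density of $Q_S$ therefore factorises over the chains.
For the chain of hubs $a,\dots,b$, the weight of a tuple of words of positive $P$-probability is
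\[
  \prod_{j=a}^bp(w_j)\prod_{j=a+1}^b\frac{\ind\{w_j\text{ extends }w_{j-1}\}}{p(w_{j-1})}
  =p(w_b)\prod_{j=a+1}^b\ind\{w_j\text{ extends }w_{j-1}\}.
\]
Restrictions of a word of positive probability have positive probability, so this is the stated law.
\end{proof}

For the sign $-$, hubs $j$ and $j+1$ are linked if $j\in S$ and $\lambda_{j+1}<\lambda_j$.
The lemma holds with the same proof.

\subsection{The law of the noise}

\begin{lemma}\label{lem:noise}
The sequences $(U_i)_{i\in\Z}$ are independent and uniform.
Moreover, almost surely, if $c_{h_j}\ge N$ then $c_{h_j}=\lambda_j$ and $M_j^+=M_j^-=1$.
\end{lemma}

\begin{proof}
Since $Q_S$ has total mass one, every finite $S$ satisfies
\[
  \Prob(M_j^+=1\text{ for all }j\in S\mid\lambda)=\int\prod_{j\in S}\delta_{\lambda_j}\rho_j^+\,dP=\prod_{j\in S}\delta_{\lambda_j}.
\]
So given $\lambda$, the $M_j^+$ are independent bits with means $\delta_{\lambda_j}$.
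The same holds for the $M_j^-$.
The two families are independent given $\lambda$, since they use separate words and draws.
It follows that the $T_j$ are i.i.d., with $\Prob(T_j=n)=2^{-n}\delta_n^2=\tau_n$ for $n\ge1$.
They are also independent of Step 1.

Now condition only on Step 1.
Each $U_{h_j}$ is a function of $T_j$ and fresh randomness, so these sequences are independent.
For $n\ge N$, hub $j$ draws from the uniform law conditioned on $c_{h_j}=n$ with total probability $\tau_n\cdot\eta_n/\tau_n=\eta_n$.
With the remaining probability $1-\sum_{n\ge N}\eta_n$, it draws from the uniform law conditioned on $c_{h_j}<N$.
This mixture is the uniform law, which proves the first claim.
For the second, Step 4 gives $c_{h_j}\ge N$ only when $c_{h_j}=T_j$.
\end{proof}

\subsection{Runs stay within a chain}

Fix $a<b$, and put $J\coloneqq[a,b]$ and $\Lambda\coloneqq[h_a,h_b)$.
A \emph{run} is a maximal interval contained in $A^+\cap\Lambda$.
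A site \emph{reads from} the hub whose word it uses in Step 5.

\begin{lemma}\label{lem:runs}
Let $S\subseteq J$ contain every $j\in J$ with $M_j^+=1$.
Then all sites of a run read from hubs in a single $S$-chain.
\end{lemma}

\begin{proof}
Let $i$ and $i+1$ belong to a run, with $h_{j-1}\le i<h_j$.
Then $j-1,j\in J$.
If $i+1<h_j$, then $[h_{j-1},i]\subseteq A^+$ holds exactly when $[h_{j-1},i+1]\subseteq A^+$ does, so both sites read from the same hub.

If $i+1=h_j$, then $i+1$ reads from hub $j$.
So does $i$, unless $[h_{j-1},h_j)\subseteq A^+$, in which case $i$ reads from hub $j-1$.
In that case \eqref{eq:runs} gives $N\le c_{h_{j-1}}<c_{h_j}$.
By Lemma \ref{lem:noise}, we get $\lambda_{j-1}<\lambda_j$ and $M_j^+=1$.
So hubs $j-1$ and $j$ are linked by $S$.
\end{proof}

For the sign $-$, the last case gives $c_{h_{j-1}}>c_{h_j}\ge N$.
Hence $\lambda_j<\lambda_{j-1}$ and $M_{j-1}^-=1$, and the two hubs are again linked.

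\subsection{Proof of Theorem \ref{thm:line}}\label{sec:proof-line}

\begin{proof}
It suffices to identify the law of the output on each window $\Lambda=[h_a,h_b)$.
Let $\mathcal F$ be generated by all the levels, all the sequences of Step 1, and the variables $(M_j^+,M_j^-,U_{h_j})$ for $j\in J$.
The values $c_i$ for $h_a\le i\le h_b$ are $\mathcal F$-measurable.
So are the sets $A^\pm\cap\Lambda$, and the hub from which each of their sites reads.

Step 4 depends on the words only through the bits $M_j^\pm$.
So for the words, conditioning on $\mathcal F$ is the same as conditioning on $\lambda$ and $(M_j^+,M_j^-)_{j\in J}$.
In particular, the words of the two signs remain independent.
The proof of Lemma \ref{lem:noise} gives the law of the bits given $\lambda$.
By Bayes' rule, the conditional law of $(w_j^+)$ therefore has the following density with respect to $P$:
\[
  \prod_{j\in J:\,M_j^+=1}\rho_j^+\prod_{j\in J:\,M_j^+=0}\frac{1-\delta_{\lambda_j}\rho_j^+}{1-\delta_{\lambda_j}}.
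\]
Each factor of the second product is a linear combination of $1$ and $\rho_j^+$ whose coefficients sum to one.
Expanding, we find that the conditional law is
\begin{equation}\label{eq:signed}
  \sum_S\alpha_SQ_S,\qquad\text{where}\quad\sum_S\alpha_S=1.
\end{equation}
Here the $\alpha_S$ are $\mathcal F$-measurable real numbers, possibly negative, and $S$ ranges over the subsets of $J$ that contain every $j\in J$ with $M_j^+=1$.

Fix the values of the variables generating $\mathcal F$.
The letters output on $A^+\cap\Lambda$ are then a fixed function of the words.
We compute the law of this function under each $Q_S$ in \eqref{eq:signed}.
By Lemmas \ref{lem:tilt} and \ref{lem:runs}, the letters on each run are a restriction of the highest word of one $S$-chain.
These highest words are independent, with law $p$.
Distinct runs are separated by at least one site, so by $1$-dependence, runs that read from the same chain are also independent.
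Hence under $Q_S$, the runs carry independent words with law $p$.
By $1$-dependence again, this is the law of $Z$ restricted to $A^+\cap\Lambda$.

This law is the same for every $S$, and the coefficients in \eqref{eq:signed} sum to one.
It is therefore the conditional law of these letters given $\mathcal F$.
The same argument applies, independently, to the sign $-$.
So given $\mathcal F$, the output on $\Lambda$ has the law that \eqref{eq:target} prescribes for the values $(c_i)_{h_a\le i\le h_b}$.
By Lemma \ref{lem:noise}, those values have the same law as in Section \ref{sec:target}.
\end{proof}

\section{Proofs: Local symmetrisation procedures}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof-main}

The reduction to paths follows the approach of \citet{timar2024} and \citet{akbari2025}.

\begin{proof}
Each vertex draws a uniform label $\xi_v\in[0,1]$.
Almost surely the labels are distinct, and each vertex ranks its neighbours by label.
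Orient each edge from the smaller label to the larger.
Give the edge $u\to v$ the \emph{type} $(a,b)\in[\Delta]^2$, where $a$ is the rank of $v$ among the neighbours of $u$, and $b$ is the rank of $u$ among the neighbours of $v$.

For a fixed type, each vertex has at most one outgoing and one incoming edge.
There are no directed cycles, since labels increase along edges.
So the edges of each type divide $V$ into directed paths, which may be infinite or consist of one vertex.
This decomposition does not use $\theta$.

On every path of every type, independently, proceed as follows.
If the path has a first or last vertex, extend it at that end by a ray of virtual vertices, coloured alternately $m+1$ and $m+2$.
The end vertex supplies their noise and simulates them.
Together with $\theta$, this gives an $(m+2)$-colouring of a copy of $\Z$.
Reduce it to a $3$-colouring by Theorem \ref{thm:linial}, and choose a maximal independent set greedily by colour.
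Using this set as the hubs, run the procedure of Section \ref{sec:sampler}.
All this has radius $O(1+\log^*m)$.

Condition on the labels $\xi$.
By Theorem \ref{thm:line}, the paths receive independent colourings, each distributed as the restriction of $\mu$ to an interval.
Since $\mu$ is stationary, it does not matter how a path is positioned in $\Z$.
So the joint law of these colourings depends on neither $\theta$ nor $m$.

Give each vertex the tuple of its colours over all types.
Every edge lies on a path of some type, so this is a colouring of $\Gamma$ with $(N+9)^{\Delta^2}$ colours.
Finally, reduce it to a $(\Delta+1)$-colouring by Theorem \ref{thm:linial}.
This step has radius $O(\Delta^2)$ and does not use $\theta$.

We have defined $\gamma$, and described its output law $\nu_\Gamma$ in terms of $\Gamma$ and $\Delta$ alone.
In particular, $\nu_\Gamma$ is invariant under automorphisms.
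Since $\Gamma$ has a $(\Delta+1)$-colouring, we may sample $\nu_\Gamma$ using $m=\Delta+1$, which shows that it is $O(\Delta^2)$-dependent.
\end{proof}

\section{Proofs: Comparison with intrinsic equivariance}\label{sec:proof-gap}

\subsection{Proof of Theorem \ref{thm:gap}(a)}

\begin{proof}
\emph{Samplers for finite sets.}
For finite $A\subseteq\Z^d$, let $k_A(\cdot|x)$ be the marginal of $k$ on $A$.
It depends only on the inputs within distance $t$ of $A$.
Let $A$ and $W$ be disjoint finite sets.
By disintegration, there is a measurable function $F$ such that
\[
  y\sim k_A(\cdot|x)\quad\Longrightarrow\quad\big(y,F(x,y,u)\big)\sim k_{A\cup W}(\cdot|x),
\]
where $u$ is an independent uniform variable, and $F$ reads only the inputs within distance $t$ of $A\cup W$.
Put
\[
  \tilde F\big(x,y,(u,h)\big)\coloneqq h\cdot F(h^{-1}\cdot x,\,h^{-1}\cdot y,\,u),
\]
where $h$ is Haar distributed on $K$.
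We call $(u,h)$ a \emph{seed}, and let $K$ act on it by left multiplication on $h$.
Then $\tilde F$ is a $K$-equivariant function.
It also has the displayed property of $F$: for fixed $h$, equivariance of $k$ gives $h^{-1}\cdot y\sim k_A(\cdot|h^{-1}\cdot x)$, and applying $h$ maps $k_{A\cup W}(\cdot|h^{-1}\cdot x)$ to $k_{A\cup W}(\cdot|x)$.

Fix one such $\tilde F$ for each pair $(A,W)$.
To \emph{sample $W$ given $A$ at a site $a$} will mean to translate $a$ to the origin, apply the function for $(A-a,W-a)$ using a seed stored at $a$, and translate back.
This has the correct law because $k$ is translation-equivariant.

\emph{The network.}
The noise at each site consists of a uniform label, on which $K$ acts trivially, and independent seeds indexed by $\Z^d\cup\{*\}$.
Let $z(v)$ be the site of least label in $B(v,L)$, with ties broken lexicographically.
Put $\mathcal N(v)\coloneqq z(B(v,2t))$, and define
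\[
  C_a\coloneqq\{v:\mathcal N(v)=\{a\}\},\qquad W_{ab}\coloneqq\{v:\mathcal N(v)=\{a,b\}\},
\]
where $a<b$ lexicographically.
Sample each $C_a$ given $\emptyset$ at $a$, using seed $0$.
Then sample each $W_{ab}$ given $C_a\cup C_b$ at $a$, using seed $b-a$.
Sample each remaining site $v$ given $\emptyset$ at $v$, using seed $*$.

This rule commutes with translations and with $K$.
Every $a\in\mathcal N(v)$ is within distance $L+2t$ of $v$, so the sets involved in the output at $v$ lie in $B(v,2L+4t)$.
Whether a site belongs to one of them is decided by the labels within distance $L+2t$ of that site.
So the rule is an intrinsic network $k'$ of radius $3L+6t$.

\emph{The error.}
Condition on the labels.
If $v\in C_a$ and $v'\in C_b$ are within distance $2t$, then $z(v')\in\mathcal N(v)\cap\mathcal N(v')$, and so $a=b$.
For $a\ne b$, locality of $k$ therefore gives $k_{C_a\cup C_b}=k_{C_a}\otimes k_{C_b}$ at each input.
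It follows that the output of $k'$ on $C_a\cup C_b\cup W_{ab}$ has exactly the law given by $k$.

Put $s\coloneqq w+2t$.
We may assume $s\le L$, since otherwise the claimed bound exceeds one.
If $z$ takes at most two values on $B(0,s)$, then $B(0,w)$ lies within one set $C_a\cup C_b\cup W_{ab}$.
So $\err_w(k,k')$ is at most the probability that $z$ takes three or more values there.

Let $I\coloneqq B(0,L-s)$ and $O\coloneqq B(0,L+s)$.
For $v\in B(0,s)$ we have $I\subseteq B(v,L)\subseteq O$.
Hence, almost surely, $z(v)$ is either the site of least label in $I$, or a site of $O\setminus I$ with a still smaller label.
If three values occur, then the two least labels of $O$ both lie in $O\setminus I$.
This has probability at most $(|O\setminus I|/|O|)^2$, and
\[
  \frac{|O\setminus I|}{|O|}=1-\Big(1-\frac{4s}{2L+2s+1}\Big)^d\le\frac{2ds}{L}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:gap}(b)}

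\begin{proof}
Let $k$ be the law of \eqref{eq:spinor}.
Call a field $(g_v,a_v,b_v)$ \emph{valid at $v$} if
\[
  \pi(a_v)=g_v^{-1}g_{v+e_1},\qquad\pi(b_v)=g_v^{-1}g_{v+e_2},\qquad a_vb_{v+e_1}=b_va_{v+e_2}.
\]
This condition depends only on the field in $B(v,1)$, is invariant under $K$, and always holds under $k$.
So the output of an intrinsic network $k'$ of radius $R$ is invalid at any given site with probability at most $\varepsilon\coloneqq\err_1(k,k')$.

Let $n\coloneqq2R+3$.
The quaternions $\mathbf i$ and $\mathbf j$ anticommute, so the rotations $\pi(\mathbf i)$ and $\pi(\mathbf j)$ commute.
We may therefore draw i.i.d.\ noise on $[0,n)^2\times\Z^{d-2}$, and extend it to $\Z^d$ by
\[
  U_{v+ne_1}=\pi(\mathbf i)\cdot U_v,\qquad U_{v+ne_2}=\pi(\mathbf j)\cdot U_v.
\]
Run $k'$ on this noise.
Each ball of radius $R+1$ has side $n$, and the noise law is $K$-invariant, so the noise within the ball is still i.i.d.
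Each site is therefore still invalid with probability at most $\varepsilon$.
Since $k'$ is intrinsic, the outputs $a$ and $b$ are periodic under $ne_1$ and $ne_2$, while $g_{v+ne_1}=\pi(\mathbf i)g_v$ and $g_{v+ne_2}=\pi(\mathbf j)g_v$.

Suppose that $n^2\varepsilon<1$.
Then some outcome is valid on $[0,n)^2\times\{0\}$, and hence on the whole plane $\Z^2\times\{0\}$.
Choose $q_0$ with $\pi(q_0)=g_0$.
By the third validity condition, we can define $q$ consistently on the plane by $q_{v+e_1}=q_va_v$ and $q_{v+e_2}=q_vb_v$.
The first two conditions then give $\pi(q_v)=g_v$ throughout.

Since $a$ and $b$ are periodic, the quaternions $\alpha\coloneqq q_{v+ne_1}q_v^{-1}$ and $\beta\coloneqq q_{v+ne_2}q_v^{-1}$ do not depend on $v$.
Applying $\pi$ shows that $\alpha=\pm\mathbf i$ and $\beta=\pm\mathbf j$.
But $\alpha\beta q_0=q_{ne_1+ne_2}=\beta\alpha q_0$, so $\alpha$ and $\beta$ commute.
This is a contradiction, and so $\varepsilon\ge n^{-2}$.
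\end{proof}

\end{document}
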